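\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cal}{Cal}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Calibration at Every Time Scale for Online Prediction\\ with Multiple Lipschitz Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online prediction problems in which $d$ thresholds are tuned to meet $d$ constraints, such as the coverage of $d$ prediction sets. We ask that the constraints hold conditionally on the reported thresholds, and that they do so on time windows of all lengths at once. These requirements conflict: long windows call for a fine grid of thresholds, while short windows can only be calibrated if few thresholds are used. For any $\eta\in(0,1]$ we give one randomized procedure whose calibration error on every interval $I\subseteq\{1,\dots,T\}$ is, with high probability, at most $|I|^{-1/(d+2)+\eta}$ times a power of $\log T$ that depends on $d$ and $\eta$. We assume that the constraint violations are bounded, have a known sign at the extreme thresholds, and have a Lipschitz conditional mean with a known constant. The constraints may be coupled and non-monotone, and the data may be chosen in response to past predictions. For every $d\geq2$ we prove that the exponent $1/(d+2)$ cannot be improved over this class of problems, even on the full horizon alone. If the constraints are also strongly monotone, the same procedure tracks the optimal thresholds on every interval. The procedure solves a fixed-point problem at each step and is not claimed to be computationally efficient.
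\end{abstract}

\section{Introduction}

Suppose that pairs $(X_1,Y_1),\dots,(X_T,Y_T)$ arrive one at a time and that their distribution changes in an unknown way. Before $Y_t$ is revealed we must report one or more prediction sets for it. Conformal inference \citep{Vovk2005} turns any fitted model into a nested family of such sets, so the task reduces to choosing a threshold for each set at each step.

Adaptive conformal inference (ACI) chooses a threshold by gradient descent and attains the target coverage frequency on every data sequence \citep{GC2021}. A correct frequency is weak evidence that the sets can be trusted, because errors can cancel in two ways. They can cancel \emph{across time}, when a period of under-coverage is followed by one of over-coverage. They can also cancel \emph{across thresholds}, when a procedure alternates between sets that are too small and sets that are too large.

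Each kind of cancellation has its own remedy. The DtACI method of \citet{GC2024} addresses the first with a guarantee on all windows of a chosen length. The multivalid prediction (MVP) method of \citet{Bastani2022} addresses the second by calibrating coverage conditionally on the threshold, over the full horizon. \citet{GC2024} compare the two. They find that MVP adapts poorly to local changes, and they check empirically, without a guarantee, that DtACI has good coverage given its threshold. This raises the question of whether one procedure can provably exclude both kinds of cancellation on windows of every length.

The obstacle is that calibration is tied to a resolution. To be accurate over a long window, a procedure needs many closely spaced thresholds. In a short window it may then use each threshold only once, and a threshold that is used once has coverage zero or one. The conflict is sharper when several thresholds are tuned together, for example one for each tail of an interval. There is then no ordering along which to search, and moving one threshold may affect every constraint.

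In this article we resolve the conflict for any fixed number $d$ of bounded constraints whose conditional means are Lipschitz and whose signs are known at the extreme thresholds. Our procedure has calibration error $|I|^{-1/(d+2)+\eta}$, up to logarithmic factors, on all intervals $I$ simultaneously, even against an adaptive adversary (Theorem \ref{thm:main}). For $d\geq2$ we prove a lower bound of order $T^{-1/(d+2)}$ for the same class (Theorem \ref{thm:lower}). Together these results identify the optimal exponent for the class in every dimension $d\geq 2$, and show that demanding it locally costs at most a factor $T^{o(1)}$. Under strong monotonicity, the procedure also tracks the optimal thresholds, with a $2/3$ power of the drift in place of the square root in the bound for DtACI (Theorem \ref{thm:track}). Our results are theoretical. The constants are large and we report no experiments.

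\section{Methodology}

\subsection{Conformal inference with several thresholds}

Let $\X:=[0,1]^d$ and $[T]:=\{1,\dots,T\}$. Norms and distances are taken in $\ell_\infty$ unless marked otherwise. At step $t$ the procedure draws a vector of thresholds $\theta_t\in\X$ using fresh randomness. It then observes a residual $z_t\in\R^d$, which records the violation of each constraint. Let $\F_{t-1}$ contain everything that has happened before this draw, including all earlier outputs and any hidden state of the environment.

\begin{assumption}\label{ass}
The following hold for every $t$.
\begin{enumerate}
\item[(a)] $z_t\in[-1,1]^d$. Moreover, $z_{t,i}\geq0$ if $\theta_{t,i}=0$, and $z_{t,i}\leq0$ if $\theta_{t,i}=1$.
\item[(b)] $\E[z_t\mid\F_{t-1},\theta_t]=\mu_t(\theta_t)$ for an $\F_{t-1}$-measurable, $L$-Lipschitz map $\mu_t:\X\to\R^d$.
\end{enumerate}
\end{assumption}

The procedure knows $L$ but not $\mu_t$. There is no restriction on how $\mu_t$ changes with $t$. We have three examples in mind.

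\begin{itemize}
\item \emph{Coverage.} For $i\leq d$, let $\hat C^i_t(\cdot)$ be a decreasing family of sets with $\hat C^i_t(0)=\R$ and $\hat C^i_t(1)=\emptyset$, and let $\alpha_i\in(0,1)$ be a target miscoverage. Put
\[
z_{t,i}:=\alpha_i-\one\{Y_t\notin\hat C^i_t(\theta_{t,i})\},\qquad \beta^i_t:=\sup\{\beta:Y_t\in\hat C^i_t(\beta)\}.
\]
Assumption \ref{ass} holds if, given $\F_{t-1}$, each $\beta^i_t$ is independent of the draw and has a density bounded by $L$. The case $d=1$ is the setting of ACI and DtACI, with $\theta_t$ in the role of their $\alpha_t$. Two one-sided families give an interval whose tails are controlled separately.
\item \emph{Coupled constraints.} The outcome may respond to the published sets, or the sets may share parameters. Each miscoverage probability can then depend on all of $\theta_t$ and need not be monotone. Part (b) only asks that this dependence be Lipschitz.
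\item \emph{Probability forecasts.} If $Y_t\in[0,1]^d$ and $z_t:=Y_t-\theta_t$, then Assumption \ref{ass} holds with $L=1$ for every adversary that does not see the current draw. This covers the forecasting problem of \citet{FV1998} with $d+1$ outcomes.
\end{itemize}

Some smoothness is needed in the first example. If $\beta^i_t$ equals $1/2$ at every step, then thresholds below $1/2$ always cover and thresholds above it never do.

\subsection{Local threshold calibration}

For a set of times $I$ and a value $v\in\X$, define
\[
n_I(v):=|\{t\in I:\theta_t=v\}|,\qquad Z_I(v):=\sum_{t\in I:\,\theta_t=v}z_t,\qquad K_I:=|\{\theta_t:t\in I\}|.
\]
The calibration error on $I$ is
\[
\Cal(I):=\frac1{|I|}\sum_v\|Z_I(v)\|.
\]
In the coverage example this is the average gap between the target and the coverage observed at each reported value. By the triangle inequality, it bounds the corresponding gap for every grouping of the values into bins, even one chosen after seeing the data.

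We control $\Cal(I)$ by establishing two properties. The first is that $\|Z_I(v)\|$ is of order $\sqrt{n_I(v)}$, up to logarithms, as it would be for independent centered errors. This says little by itself, since it holds for any procedure that never repeats a value. The second is that $K_I$ is small. The difficulty is to obtain both for all intervals at once.

\subsection{Lazy multiscale calibration}\label{sec:alg}

Throughout we fix $T\geq16$, $1\leq L\leq T$, $\delta\in(0,1)$ and $\eta\in(0,1]$, and we write $\Lambda:=\log(dT^2/\delta)$. Define radii by
\[
r_1:=1,\qquad r_{j+1}:=\tfrac12r_j^{1+\eta},
\]
and let $J$ be the first index with $r_J\leq1/(4LT)$. Then $J=O(\eta^{-1}\log\log T)$. Put
\[
\rho_j:=4Lr_j,\qquad N_j:=\frac1{2500J^2\Lambda\rho_j^2}.
\]
All outputs lie in the regular grid $\mathcal V\subset\X$ of spacing $1/\lceil1/r_{J+1}\rceil$.

\paragraph{Weights.}
Let $\Gamma:=\{\pm2^{-k}:2\leq k\leq\lceil\frac12\log_2T\rceil\}$ be a set of step-sizes. For each $v\in\mathcal V$, $i\leq d$ and $\lambda\in\Gamma$ we keep a weight $w_{i,\lambda}(v)$, initially equal to one. When $\theta_t=v$ we update
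\begin{equation}\label{eq:update}
w_{i,\lambda}(v)\leftarrow\max\big\{1,\ w_{i,\lambda}(v)\exp(\lambda z_{t,i}-3\lambda^2)\big\}.
\end{equation}
This is the CUSUM statistic of \citet{Page1954}. It becomes large if constraint $i$ has been systematically violated at $v$ on some recent window.

Let $\Gamma_0:=\Gamma$, and for $j\geq1$ let $\Gamma_j:=\{\lambda\in\Gamma:|\lambda|\leq\rho_j\}$ be the step-sizes that are \emph{slow} at level $j$. Note that $\Gamma_{J+1}$ is empty. Define the \emph{pressure} and the \emph{slack} of $v$ by
\[
g^j_i(v):=\sum_{\lambda\in\Gamma_j}\lambda\,w_{i,\lambda}(v),\qquad h^j_i(v):=\sum_{\lambda\in\Gamma_j}\lambda^2w_{i,\lambda}(v).
\]
For a distribution $\pi$ on $\mathcal V$, we write $g^j_i(\pi)$ and $h^j_i(\pi)$ for their expectations under $\pi$.

\paragraph{Menus.}
A \emph{menu} is a continuous map $\Pi$ from $\X$ to distributions on $\mathcal V$ that preserves faces: if $x_i\in\{0,1\}$, then $v_i=x_i$ for all $v$ in the support of $\Pi(x)$. Our finest menu, $\Pi_{J+1}$, rounds each coordinate of $x$ to a neighboring grid point, independently and without bias.

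A standard way to keep the weights small is to find $x$ at which $\Pi_{J+1}(x)$ has zero total pressure, and to sample from that distribution. However, this zero can move at every step. We therefore replace $\Pi_{J+1}$ by successively coarser menus $\Pi_J,\dots,\Pi_1$, each assembled from a small stored collection of distributions. The main observation is that the menu at level $j$ need only retain the \emph{signs} of the slow pressures. Distributions with compatible signs can be mixed at almost no cost, and the cost of mixing the remaining pressures is paid for by their own slack.

Given $\Pi_{j+1}$, the level-$j$ \emph{label} of $x\in\X$ consists of three items:
\begin{itemize}
\item its cell $(\lfloor2x_i/r_j\rfloor)_{i\leq d}$;
\item its face, which records for each $i$ whether $x_i=0$, $x_i=1$, or neither;
\item its sign vector $\sigma^j(x):=\big(\sign g^j_i(\Pi_{j+1}(x))\big)_{i\leq d}\in\{-1,0,1\}^d$.
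\end{itemize}
Level $j$ stores at most one \emph{entry} per label. An entry $c$ created at a point $x_c$ holds the anchor $x_c$, the distribution $\pi_c:=\Pi_{j+1}(x_c)$ and the signs $\sigma_c:=\sigma^j(x_c)$. These objects, and the label of $c$, are frozen at creation. At any later time we say that $c$ \emph{serves} $x$ if
\begin{enumerate}
\item[(i)] $\|x-x_c\|<r_j/2$;
\item[(ii)] $x_{c,i}=x_i$ whenever $x_i\in\{0,1\}$;
\item[(iii)] for each $i$, either $\sigma_{c,i}=0$ or $\sigma_{c,i}$ equals the current value of $\sigma^j_i(x)$.
\end{enumerate}
Let $O_c$ be the set of points served by $c$, and let $\phi_c(x):=\dist(x,\X\setminus O_c)$, with $\phi_c\equiv1$ if $O_c=\X$. The level-$j$ menu is the following average over the level-$j$ entries:
\begin{equation}\label{eq:menu}
\Pi_j(x):=\frac{\sum_c\phi_c(x)\,\pi_c}{\sum_c\phi_c(x)}.
\end{equation}

We call the resulting method lazy multiscale calibration (LMC, Algorithm \ref{alg}). It uses only the residual at the reported thresholds. Appendix \ref{app:defined} checks that each of its steps can be carried out.\footnote{All sets and maps in the construction are semialgebraic in the past and present weights, so the points $x_c$ and $x_t$ can be chosen measurably.}

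\begin{algorithm}
\KwData{Horizon $T$, Lipschitz constant $L$, parameters $\eta$ and $\delta$.}
Set all weights to $1$ and start with no entries\;
\For{$t=1,2,\dots,T$}{
 \For{$j=J,J-1,\dots,1$}{
  For each level-$j$ label that is attained by some $x\in\X$ and has no entry, create an entry of age $0$ at one such $x$\;
  Define $\Pi_j$ by (\ref{eq:menu})\;
 }
 Find $x_t\in\X$ with $g^0_i(\Pi_1(x_t))=0$ for all $i\leq d$\;
 Output $\theta_t\sim\Pi_1(x_t)$, observe $z_t$, and apply (\ref{eq:update}) to the weights of $\theta_t$\;
 Add $1$ to the age of every entry $c$ with $\pi_c(\theta_t)>0$\;
 For each $j$, delete the level-$j$ entries whose age exceeds $N_j$\;
}
\caption{Lazy multiscale calibration (LMC).}\label{alg}
\end{algorithm}

\subsection{Comparison to existing methods}

Several parts of LMC are borrowed. Solving a fixed-point problem and then randomizing among nearby forecasts is due to \citet{KF2008} and \citet{FH2021}. Choosing forecasts so that a mixture of test martingales cannot grow is the defensive forecasting of \citet{VTS2005}. Bounds on the error at each value in terms of its own count appear, for example, in \citet{Hu2025}. The new ingredient is the hierarchy of stored menus, which limits the number of distinct outputs on all time scales.

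The closest local guarantees come from multi-objective learning, which also underlies multivalid prediction \citep{Gupta2022}. \citet{Lee2022} obtain them by adding objectives for every interval, and \citet{Kaur2026} by using fixed-share weights tuned to one window length. In both works calibration refers to a fixed set of bins. On a grid with $m^d$ values, even a bound adapted to each interval has the form
\[
\frac Lm+\sqrt{\frac{m^d\log T}{|I|}}.
\]
Tuning $m$ to the horizon makes this vacuous for $|I|\leq T^{d/(d+2)}$. Tuning it to a short window leaves a bias that does not decrease with $|I|$. These arguments make no use of the contiguity of $I$, and Proposition \ref{prop:ap} shows that our guarantee cannot be obtained in that way.

\citet{Liu2026} and \citet{Huang2026a,Huang2026b} adapt the grid to the data and obtain better rates in nearly stationary environments. Their calibration errors are measured over the full horizon. \citet{Huang2026a} do control the bias of each bin on subintervals, but their bins are refined and never merged, so a short window may contain many distinct values.

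Finally, \citet{Bhatnagar2023} extend the regret guarantee of DtACI to all window lengths, and \citet{Liang2026} find optimal rates for training-conditional coverage under drift. These guarantees do not condition on the reported threshold.

\section{Coverage properties of LMC}

We first bound the calibration error on every interval. We then relate calibration to the estimation of the optimal thresholds, and end with two lower bounds. The proofs are given in the Appendix.

\subsection{Calibration on every interval}\label{sec:main}

Our first lemma shows that no value accumulates more error than independent noise would produce.

\begin{lemma}\label{lem:error}
Under Assumption \ref{ass}, with probability at least $1-\delta$,
\begin{equation}\label{eq:error}
\|Z_I(v)\|\leq5\sqrt{\Lambda\,n_I(v)}
\end{equation}
for all $v\in\mathcal V$ and all intervals $I\subseteq[T]$.
\end{lemma}

Our second lemma counts distinct outputs. For $U\subseteq\X$, let $K_I(U)$ be the number of distinct values in $U$ that are output during $I$. Let $n_I(U,r)$ be the number of times $t\in I$ with $\dist(\theta_t,U)\leq r$.

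\begin{lemma}\label{lem:count}
There is a constant $C=C(d)$ such that the following holds on every run of Algorithm \ref{alg}. For any interval $I$, any set $U$ contained in a ball of radius $R$, and any $r\in[1/(LT),1]$,
\[
K_I(U)\leq\Lambda^{C/\eta}\left(r^{-d\eta}\Big(1+\frac Rr\Big)^d+L^2r^2\,n_I(U,r)\right).
\]
\end{lemma}

Combining the two lemmas gives our main result.

\begin{theorem}\label{thm:main}
Let $T\geq16$, $1\leq L\leq T$, $\delta\in(0,1)$ and $\eta\in(0,1]$, and suppose that Assumption \ref{ass} holds. With probability at least $1-\delta$, LMC satisfies (\ref{eq:error}) and
\[
K_I\leq\Lambda^{C/\eta}\,(L^2|I|)^{\frac d{d+2}+\eta},\qquad
\Cal(I)\leq\Lambda^{C/\eta}\,(L^2|I|)^{\eta/2}\left(\frac{L^d}{|I|}\right)^{\frac1{d+2}}
\]
for all intervals $I\subseteq[T]$ simultaneously. The constant $C$ depends only on $d$.
\end{theorem}

To interpret the bound, fix $d$ and $L$ and take $\delta=1/T$. If $\eta$ is a small constant, then every window longer than a fixed power of $\log T$ is nearly calibrated. If instead $\eta=(\log T)^{-1/2}$, then $\Cal(I)\leq T^{o(1)}|I|^{-1/(d+2)}$ for every interval. Neither statement involves a target window length or the size of the distribution shift.

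\subsection{Tracking the optimal thresholds}\label{sec:track}

One may worry that a procedure which reuses its outputs must be slow to follow a moving target. Our next result shows that this is not so when the target is well defined.

\begin{theorem}\label{thm:track}
In the setting of Theorem \ref{thm:main}, suppose that each $\mu_t$ has a zero $\theta^*_t\in\X$ and that, for some $p>0$,
\begin{equation}\label{eq:mono}
\langle\mu_t(v)-\mu_t(u),\,u-v\rangle\geq p\|u-v\|_2^2\qquad\text{for all $t$ and all }u,v\in\X.
\end{equation}
For $I=[t_0,t_1]$, let $P_I:=\sum_{t=t_0+1}^{t_1}\|\theta^*_t-\theta^*_{t-1}\|_2$. With probability at least $1-2\delta$, for all intervals $I\subseteq[T]$,
\[
\frac1{|I|}\sum_{t\in I}\|\theta_t-\theta^*_t\|_2^2\leq\Lambda^{C/\eta}\,|I|^{d\eta}\left(\frac1{|I|}+\Big(\frac{P_I}{|I|}\Big)^{2/3}\right),
\]
where $C$ depends only on $d$, $L$ and $p$. The procedure does not need to know $p$.
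\end{theorem}

In the coverage example, (\ref{eq:mono}) holds if the conditional densities of the $\beta^i_t$ are at least $p$ on $[0,1]$. Under this lower bound and with $d=1$, \citet{GC2024} bound the expected left-hand side by a quantity of order $\sqrt{\log|I|/|I|}+\sqrt{\E[P_I]/|I|}$, for one window length. For small $\eta$, Theorem \ref{thm:track} improves both exponents and covers all lengths. In exchange, it needs an upper bound on the density and contains the factor $\Lambda^{C/\eta}|I|^{d\eta}$. The exponent $2/3$ is the familiar one for sequences of bounded variation \citep{BW2019}. The point here is that it is compatible with local calibration.

\subsection{Lower bounds}\label{sec:lower}

For binary probability forecasts, the classical rate $T^{-1/3}$ is not optimal, because a forecaster can return to old values and cancel their errors \citep{Dagan2025,DF2026}. We show that no improvement of this kind is possible for the class in Assumption \ref{ass} once there are two thresholds.

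\begin{theorem}\label{thm:lower}
For every $d\geq2$ there is $c=c(d)>0$ with the following property. For every $T$ and every procedure, there is a process satisfying Assumption \ref{ass}, with $L=1$ and non-random maps $\mu_1,\dots,\mu_T$, for which
\[
\E[\Cal([T])]\geq c\,T^{-1/(d+2)}.
\]
This remains true if the procedure is told $\mu_t$ before it chooses $\theta_t$.
\end{theorem}

The proof moves the zeros of $\mu_t$ along a path that winds through the cube, an idea taken from the fixed-point lower bounds of \citet{HPV1989}. After the path has passed a value, the error at that value can only be steered along one direction. Since $d\geq2$, the orthogonal part of the error can no longer be cancelled. For comparison, \citet{Collina2026} prevent cancellation in one dimension by requiring calibration within groups. Our construction uses coupled, non-monotone constraints. We do not claim that the exponent is optimal for $d=1$, or for special cases such as uncoupled coverage constraints or probability forecasts.

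Our last result shows that Theorem \ref{thm:main} depends on the structure of intervals. There are only polynomially many arithmetic progressions in $[T]$, yet no similar statement holds for them.

\begin{proposition}\label{prop:ap}
Consider the coverage example with $d=1$ and $\alpha_1=1/2$, and let $\gamma\in(0,1]$. Suppose that a procedure satisfies $\E[\Cal(S)]\leq A|S|^{-\gamma}$ for every arithmetic progression $S\subseteq[T]$ whenever the $\beta_t$ are independent with densities at most $2$. Then $A\geq T^{\gamma^2/4}/8$.
\end{proposition}

\appendix
\section{Appendix}

\subsection{Algorithm \ref{alg} is well defined}\label{app:defined}

We show by downward induction on $j$ that, at every step, $\Pi_j$ is a menu and $\Pi_j(x)$ is supported within distance $r_j$ of $x$. This is clear for $j=J+1$.

Suppose that it holds for $j+1$. Conditions (i) and (ii) define relatively open subsets of $\X$. So does (iii), because $x\mapsto g^j_i(\Pi_{j+1}(x))$ is continuous. Hence $O_c$ is relatively open, and $\phi_c$ is continuous and positive exactly on $O_c$. Every $x$ is served by the entry that carries its current label. Thus the denominator in (\ref{eq:menu}) is positive and $\Pi_j$ is continuous. It preserves faces by (ii). Its support lies within distance $r_{j+1}+r_j/2\leq r_j$ of $x$ by (i).

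It remains to find $x_t$. If $v_i=0$, then every residual observed at $v$ has $z_{t,i}\geq0$. By (\ref{eq:update}), we then have $w_{i,\lambda}(v)\geq w_{i,-\lambda}(v)$ for all $\lambda>0$, so $g^0_i(v)\geq0$. Likewise $g^0_i(v)\leq0$ if $v_i=1$. Since $\Pi_1$ preserves faces, the continuous function $x\mapsto g^0_i(\Pi_1(x))$ is nonnegative on $\{x_i=0\}$ and nonpositive on $\{x_i=1\}$. The Poincar\'e--Miranda theorem states that $d$ continuous functions on $\X$ with these properties have a common zero.

\subsection{Proofs for Section \ref{sec:main}}

\subsubsection{Proof of Lemma \ref{lem:error}}

Let $\tau$ be the first step at the end of which some weight exceeds $e^\Lambda$, with $\tau=\infty$ if there is none. Note that $\Lambda>5$. We begin with two deterministic lemmas about the time before $\tau$.

\begin{lemma}\label{lem:stable}
\begin{enumerate}
\item[(a)] Inequality (\ref{eq:error}) holds for every $v$ and every interval that ends before step $\tau$.
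\item[(b)] Let $c$ be a level-$j$ entry that is present when $\theta_t$ is drawn, where $t\leq\tau$. Let $\tilde g,\tilde h$ denote the pressure and slack when $c$ was created, and $g,h$ their current values. Put $\xi_j:=1/(4J\rho_j)$. Then for every $i$ and every $v$ in the support of $\pi_c$,
\[
|g^j_i(v)-\tilde g^j_i(v)|\leq\xi_j\,h^j_i(v),\qquad\tilde h^j_i(v)\leq(1+\rho_j\xi_j)\,h^j_i(v).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $n=n_I(v)$ and let $Z$ be coordinate $i$ of $Z_I(v)$. If $n<4\Lambda/3$, then $|Z|\leq n\leq2\sqrt{\Lambda n}$. Otherwise $\lambda^*:=\sqrt{\Lambda/(3n)}$ lies in $[T^{-1/2},1/2]$, so there is $\lambda\in\Gamma$ with $\lambda Z\geq0$ and $|\lambda|\in[\lambda^*/2,\lambda^*]$. Weights are always at least one, so (\ref{eq:update}) shows that $w_{i,\lambda}(v)\geq\exp(\lambda Z-3\lambda^2n)$ at the end of $I$. Therefore
\[
|Z|\leq\frac\Lambda{|\lambda|}+3|\lambda|n\leq\frac52\sqrt{3\Lambda n}\leq5\sqrt{\Lambda n}.
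\]

(b) The value $v$ has been output at most $N_j$ times since $c$ was created. Fix $\lambda\in\Gamma_j$. By (a), the sum of the increments $\lambda z_{s,i}-3\lambda^2$ over any consecutive run of these outputs is at most
\[
|\lambda|\big(5\sqrt{\Lambda N_j}+3\rho_jN_j\big)
=\frac{|\lambda|}{\rho_j}\Big(\frac1{10J}+\frac3{2500J^2\Lambda}\Big)
\leq\frac{|\lambda|}{8J\rho_j}=:D
\]
in absolute value. Let $\tilde w$ and $w$ be the old and current values of $w_{i,\lambda}(v)$. Unrolling (\ref{eq:update}), we see that $\log w$ is the maximum of $\log\tilde w$ plus the sum of all the increments, and of the sums over final segments of the increments. Since $\log\tilde w\geq0$, it follows that $|\log w-\log\tilde w|\leq D\leq1$. Hence $|w-\tilde w|\leq2Dw=\xi_j|\lambda|w$. Multiplying by $|\lambda|$ or by $\lambda^2$ and summing over $\Gamma_j$ gives the two claims.
\end{proof}

The next lemma is the core of the argument. Say that a distribution $\pi$ is \emph{$(j,r,\kappa)$-balanced at $x$} if it is supported within distance $r$ of $x$ and
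\begin{equation}\label{eq:balanced}
\sum_v\pi(v)\,g^j_i(v)\,f(v)\leq Lr\,|g^j_i(\pi)|+\kappa\,h^j_i(\pi)
\end{equation}
for every $i\leq d$ and every $L$-Lipschitz $f:\X\to\R$ with $f(x)=0$. The right-hand side involves only the net pressure of $\pi$. Thus (\ref{eq:balanced}) says that opposing pressures inside $\pi$ are close enough together to be paid for by the slack. Put $\kappa_j:=1-(j-1)/(2J)$, so that $\kappa_1=1$ and $\kappa_{J+1}=1/2$.

\begin{lemma}\label{lem:balanced}
At every step $t\leq\tau$, for every $1\leq j\leq J+1$ and $x\in\X$, the distribution $\Pi_j(x)$ is both $(j,r_j,\kappa_j)$-balanced and $(j-1,r_j,\kappa_j)$-balanced at $x$.
\end{lemma}

\begin{proof}
We fix a coordinate $i$ and drop it from the notation.

\emph{The first property implies the second.} Let $\pi=\Pi_j(x)$, $g^+:=g^{j-1}-g^j$ and $h^+:=h^{j-1}-h^j$. These differences involve only step-sizes with $|\lambda|>\rho_j=4Lr_j$, so $Lr_j|g^+(v)|\leq h^+(v)/4$. Since $|f|\leq Lr_j$ on the support of $\pi$,
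\begin{align*}
\sum_v\pi(v)g^{j-1}(v)f(v)&\leq Lr_j|g^j(\pi)|+\kappa_jh^j(\pi)+\tfrac14h^+(\pi)\\
&\leq Lr_j|g^{j-1}(\pi)|+\kappa_jh^j(\pi)+\tfrac12h^+(\pi).
\end{align*}
The last two terms sum to at most $\kappa_jh^{j-1}(\pi)$, because $\kappa_j\geq1/2$.

We now prove the first property by downward induction on $j$, for all $t\leq\tau$ at once. It is trivial for $j=J+1$, as $\Gamma_{J+1}$ is empty. Let $j\leq J$, and write $g,h,\xi$ for $g^j,h^j,\xi_j$.

\emph{Aging.} Let $c$ be a level-$j$ entry. By the induction hypothesis, $\pi_c$ was $(j,r_{j+1},\kappa_{j+1})$-balanced at $x_c$ when it was created. For an $L$-Lipschitz $f$ with $f(x_c)=0$, Lemma \ref{lem:stable}(b) gives
\begin{align*}
\sum_v\pi_c(v)g(v)f(v)&\leq Lr_{j+1}|\tilde g(\pi_c)|+\kappa_{j+1}\tilde h(\pi_c)+Lr_{j+1}\xi h(\pi_c)\\
&\leq Lr_{j+1}|g(\pi_c)|+\big(\kappa_{j+1}+\rho_j\xi+2Lr_{j+1}\xi\big)h(\pi_c).
\end{align*}
Note that $2Lr_{j+1}\leq\rho_j/4$.

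\emph{Moving the anchor.} Now suppose that $c$ serves $x$ and that $f(x)=0$. We apply the last display to $f-f(x_c)$. Since $|f(x_c)|\leq Lr_j/2$ and $r_{j+1}\leq r_j/2$, we obtain
\begin{equation}\label{eq:entry}
\sum_v\pi_c(v)g(v)f(v)\leq Lr_j|g(\pi_c)|+\big(\kappa_{j+1}+\tfrac54\rho_j\xi\big)h(\pi_c).
\end{equation}

\emph{Mixing.} By (iii), there is one sign $s\in\{-1,1\}$ such that $s\sigma_{c,i}\geq0$ for all entries $c$ that serve $x$. For each of them, Lemma \ref{lem:stable}(b) gives $s\,g(\pi_c)\geq-\xi h(\pi_c)$, and hence
\[
|g(\pi_c)|\leq s\,g(\pi_c)+2\xi h(\pi_c).
\]
After this substitution, both sides of (\ref{eq:entry}) are linear in $\pi_c$. Averaging over $c$ as in (\ref{eq:menu}) yields, for $\pi=\Pi_j(x)$,
\[
\sum_v\pi(v)g(v)f(v)\leq Lr_j\,s\,g(\pi)+\big(\kappa_{j+1}+\tfrac74\rho_j\xi\big)h(\pi).
\]
Finally, $\frac74\rho_j\xi=\frac7{16J}\leq\kappa_j-\kappa_{j+1}$.
\end{proof}

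\begin{proof}[Proof of Lemma \ref{lem:error}]
By Lemma \ref{lem:stable}(a), it suffices to show that $\mathbb P(\tau\leq T)\leq\delta$.

Let $|\lambda|\leq1/4$, $|z|\leq1$ and $y:=\lambda z-3\lambda^2$. Then $y\leq1/12$ and $|y|\leq\frac74|\lambda|$, so
\[
e^y\leq1+y+\tfrac12e^{1/12}y^2\leq1+\lambda z-\lambda^2.
\]
Let $\Phi_t\geq0$ be the sum of $w_{i,\lambda}(v)-1$ over all $v,i,\lambda$ at the end of step $t$, with $\Phi_0=0$. Using $\max\{1,a\}\leq1+a$ for $a\geq 0$ in (\ref{eq:update}), we get
\[
\Phi_t-\Phi_{t-1}\leq d|\Gamma|+\sum_{i=1}^d\big(g^0_i(\theta_t)z_{t,i}-h^0_i(\theta_t)\big).
\]
Suppose that $t\leq\tau$, an event in $\F_{t-1}$, and let $\pi=\Pi_1(x_t)$. By Lemma \ref{lem:balanced}, $\pi$ is $(0,r_1,1)$-balanced at $x_t$. Since $g^0_i(\pi)=0$,
\[
\E[g^0_i(\theta_t)z_{t,i}\mid\F_{t-1}]=\sum_v\pi(v)g^0_i(v)\big(\mu_{t,i}(v)-\mu_{t,i}(x_t)\big)\leq h^0_i(\pi).
\]
Thus $\E[\Phi_t-\Phi_{t-1}\mid\F_{t-1}]\leq d|\Gamma|\leq d\log_2T\leq dT/4$ on $\{t\leq\tau\}$. Summing over $t$ gives $\E[\Phi_{\min(\tau,T)}]\leq dT^2/4$. On $\{\tau\leq T\}$ we have $\Phi_\tau>e^\Lambda-1\geq dT^2/(2\delta)$, so Markov's inequality completes the proof.
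\end{proof}

\subsubsection{Proof of Lemma \ref{lem:count}}

\begin{proof}
Each cell has $9^d$ labels, and a ball of radius $r_k/2$ meets at most $3^d$ level-$k$ cells. So, at any time,
\begin{equation}\label{eq:overlap}
\text{at most $27^d$ level-$k$ entries have an anchor within distance $r_k/2$ of a given point.}
\end{equation}
By (\ref{eq:menu}) and induction, every entry is supported on at most $2^d27^{dJ}$ values.

Let $j\leq J$ be the first index with $r_j\leq r$, so that $r_j\geq r^{1+\eta}/2$. Suppose that $v\in U$ is output during $I$. Then $v$ lies in the support of a level-$1$ entry present at that time. If $v$ lies in the support of a level-$k$ entry that was created during $I$, and $k<j$, then it also lies in the support of a level-$(k+1)$ entry present at that creation. Iterating, we find that $v$ lies in the support of an entry of one of three kinds:
\begin{enumerate}
\item an entry of level at most $j$ that was already present when $I$ began;
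\item a level-$j$ entry that is still present when $I$ ends;
\item a level-$j$ entry that was both created and deleted during $I$.
\end{enumerate}
We count the entries of each kind whose support meets $U$.

At level $k\leq j$, such an entry has its anchor within distance $r_k/2$ of $U$. The number of labels available to it is therefore at most
\[
9^d(4+4R/r_k)^d\leq36^d(1+R/r_j)^d\leq72^d\,r^{-d\eta}(1+R/r)^d.
\]
The first two kinds contribute at most $J+1$ times this number of entries.

An entry of the third kind gained more than $N_j$ units of age during $I$. Its support meets $U$ and has diameter at most $2r_{j+1}\leq r$. Hence all of its age came from outputs within distance $r$ of $U$. By (\ref{eq:overlap}), each output ages at most $27^d$ level-$j$ entries. The number of entries of the third kind is thus at most
\[
27^d\,n_I(U,r)/N_j\leq27^d\cdot40000\,J^2\Lambda L^2r^2\,n_I(U,r).
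\]

We multiply these counts by the support size $2^d27^{dJ}$. Since $\log_2(1/r_k)\geq(1+\eta)^{k-2}$ for $k\geq2$, and $L\leq T$, we have $J=O(\eta^{-1}\log\log T)$. All the prefactors are therefore at most $\Lambda^{C/\eta}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Apply Lemma \ref{lem:count} with $U=\X$, $R=1$ and $r=(L^2|I|)^{-1/(d+2)}$. Then $L^2r^2|I|=r^{-d}$, so $K_I\leq\Lambda^{C/\eta}(2^d+1)r^{-d(1+\eta)}$. This gives the first bound after enlarging $C$. On the event of Lemma \ref{lem:error}, the Cauchy--Schwarz inequality gives
\[
\Cal(I)\leq\frac5{|I|}\sum_v\sqrt{\Lambda n_I(v)}\leq5\sqrt{\frac{\Lambda K_I}{|I|}},
\]
and the second bound follows.
\end{proof}

\subsection{Proofs for Section \ref{sec:track}}

\subsubsection{Proof of Theorem \ref{thm:track}}

\begin{proof}
We write $A_1,A_2,\dots$ for quantities between $1$ and $\Lambda^{C/\eta}$, where $C=C(d,L,p)$. Fix an interval $I$ of length $n$ and a point $u\in\{0,1/T,\dots,1\}^d$, and let $Q:=\sum_{t\in I}\|\theta_t-u\|_2^2$.

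We first claim that, for every real $m\geq4$,
\begin{equation}\label{eq:KQ}
K_I\leq A_1\big(n^{d\eta}m^{d+1}+Q/m^2\big).
\end{equation}
If $m>\sqrt n$, this follows from $K_I\leq n$. Otherwise let $R_k:=2^k/\sqrt n$ for $0\leq k\leq\lceil\log_2\sqrt n\rceil$. Cover $\X$ by the ball $U_0:=\{\|v-u\|\leq R_0\}$ and the shells $U_k:=\{R_k/2<\|v-u\|\leq R_k\}$. Apply Lemma \ref{lem:count} to $U_k$ with $r=R_k/m\in[1/n,1]$. For $k=0$ we have $r^2n_I(U_0,r)\leq1$. For $k\geq1$, points within distance $r$ of $U_k$ are at distance at least $R_k/4$ from $u$, so $r^2n_I(U_k,r)\leq16Q/m^2$. Summing over $k$ proves (\ref{eq:KQ}).

On the event of Lemma \ref{lem:error}, with $A_2:=25d\Lambda A_1$,
\[
\sum_{t\in I}\langle u-\theta_t,z_t\rangle=\sum_v\langle u-v,Z_I(v)\rangle\leq5\sqrt{d\Lambda K_IQ}\leq\sqrt{A_2n^{d\eta}m^{d+1}Q}+\frac{\sqrt{A_2}}mQ.
\]
For $m=4+16\sqrt{A_2}/p$, the right-hand side is at most $pQ/8+A_3n^{d\eta}$.

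Next, let $D_t:=\langle u-\theta_t,\mu_t(\theta_t)-z_t\rangle$. By Hoeffding's lemma,
\[
\E[e^{sD_t}\mid\F_{t-1},\theta_t]\leq\exp\big(s^2d\|u-\theta_t\|_2^2/2\big).
\]
Take $s=p/(4d)$, and use Markov's inequality with a union bound over $I$ and $u$. With probability at least $1-\delta$, we have $\sum_{t\in I}D_t\leq pQ/8+A_4$ for all $I$ and $u$. On the intersection of the two events,
\[
\sum_{t\in I}\langle u-\theta_t,\mu_t(\theta_t)\rangle\leq pQ/4+A_5n^{d\eta}.
\]
On the other hand, (\ref{eq:mono}) and the bound $\|\mu_t(u)\|_2\leq\sqrt dL\|u-\theta^*_t\|_2$ give
\[
\langle u-\theta_t,\mu_t(\theta_t)\rangle\geq\frac p2\|u-\theta_t\|_2^2-\frac{dL^2}{2p}\|u-\theta^*_t\|_2^2.
\]
The last two displays bound $Q$. The triangle inequality then gives, for all $I$ and $u$,
\begin{equation}\label{eq:block}
\sum_{t\in I}\|\theta_t-\theta^*_t\|_2^2\leq A_6\Big(n^{d\eta}+\sum_{t\in I}\|u-\theta^*_t\|_2^2\Big).
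\end{equation}

Finally, let $k\geq1$ be an integer. Split $I$ greedily into at most $k$ subintervals, each with path length at most $P_I/k$. On each subinterval there is a grid point $u$ with $\|u-\theta^*_t\|_2\leq P_I/k+\sqrt d/T$ throughout. Applying (\ref{eq:block}) to the subintervals and summing gives
\[
\sum_{t\in I}\|\theta_t-\theta^*_t\|_2^2\leq A_7n^{d\eta}\big(k+nP_I^2/k^2\big).
\]
Take $k=\max\{1,\lceil(nP_I^2)^{1/3}\rceil\}$ and divide by $n$.
\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}

\subsubsection{Proof of Theorem \ref{thm:lower}}

We first build vector fields whose zeros visit many cells in turn. We use Hopf's theorem: for $d\geq2$, two continuous maps from $S^{d-1}$ to itself are homotopic if and only if they have the same degree \citep[Section 7]{Milnor1965}. In particular, a map of degree zero from the boundary of a cube to $S^{d-1}$ extends to the cube. When the given maps are Lipschitz, the homotopy or extension can be taken to be Lipschitz, by uniform approximation followed by normalization. Let $e_1,e_2$ denote the first two basis vectors.

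\begin{lemma}\label{lem:path}
Let $d\geq2$, let $m\geq3$ be odd, and let $\Omega:=[-m,2m]^d$. There exist closed unit cubes $B_1,\dots,B_N\subseteq[0,m]^d$ with $N\geq(m/2)^d$, a measurable map $W:\Omega\to S^{d-1}$, and maps $W_1,\dots,W_N$ from $\Omega$ to the Euclidean unit ball such that:
\begin{enumerate}
\item[(a)] $\dist(B_k,B_l)\geq1$ whenever $|k-l|\geq3$;
\item[(b)] each $W_k$ is Lipschitz, with a constant depending only on $d$;
\item[(c)] $W_k=W$ outside $\bigcup_{l\geq k}B_l$, and $W_k=e_1$ on $\bigcup_{l>k}B_l\setminus\bigcup_{l\leq k}B_l$;
\item[(d)] on $\partial\Omega$, the field $W$ points toward the center of $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Index the unit cells of $\Omega_0:=[0,m]^d$ by $\{0,\dots,m-1\}^d$. Take a Hamiltonian path in the grid $\{0,2,\dots,m-1\}^d$ that starts at the origin, and insert the midpoint of each of its edges. This gives cells $B_1=[0,1]^d,B_2,\dots,B_N$, with consecutive cells sharing a facet. Two distinct cells in the list touch only if they represent an edge and one of its endpoints, or two edges with a common endpoint. This proves (a).

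Let $F_0:=B_1\cap\{x_1=0\}$, and let $F_k:=B_k\cap B_{k+1}$ for $1\leq k<N$. Fix a Lipschitz map $\psi:[0,1]^{d-1}\to S^{d-1}$ that equals $e_1$ on the boundary and has degree one when the boundary is collapsed to a point. Place an isometric copy of $\psi$ on each $F_k$, and the constant $e_1$ on all other facets of cells. Reflecting a copy changes the sign of its degree. Choose the copy on $F_0$ so that the resulting map on $\partial\Omega_0$ has degree $(-1)^d$, which is the degree of the field pointing toward the center. Then choose the copies on $F_1,\dots,F_{N-1}$ in turn so that the map on $\partial B_k$ has degree zero for every $k<N$.

For $k<N$, define $W$ on $B_k$ to be a Lipschitz, sphere-valued extension of these boundary values. Set $W=e_1$ on the rest of $\Omega_0$.

Define $W_k$ to equal $W$ on $B_1\cup\dots\cup B_{k-1}$. On $B_k$, let it be a Lipschitz extension into the unit ball of the map that equals $W$ on $F_{k-1}$ and $e_1$ on the other facets. Let it equal $e_1$ on the rest of $\Omega_0$. These pieces agree where they meet. Up to translation, only finitely many boundary configurations occur, and they do not depend on $m$. The Lipschitz constants can therefore be bounded in terms of $d$.

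On $\Omega\setminus\Omega_0$ we set $W_k=W$, and define $W$ by a homotopy along the concentric cube boundaries from $\partial\Omega_0$ to $\partial\Omega$. In the inner half of this collar we dilate the copy of $\psi$ on $F_0$ until it fills a whole facet. That is, we use $y\mapsto\psi(y/s)$, extended by $e_1$, with $s$ increasing linearly from $1$ to $m$. This map has a bounded Lipschitz constant in $(y,s)$, and the collar has width $m$. In the outer half we use a Lipschitz homotopy to the field pointing toward the center. It exists by Hopf's theorem and, up to scaling, does not depend on $m$. This gives (b), (c) and (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The process.} Let $m$ be the smallest odd integer that is at least $\max\{3,T^{1/(d+2)}\}$. Let $\epsilon:=1/(C_1m)$, where $C_1=C_1(d)$ is a large constant. Identify $\X$ with $\Omega$ by rescaling; distances below are measured in $\Omega$. Split $[T]$ into $N$ consecutive phases, possibly empty, each of length at most $n:=\lceil T/N\rceil$. Then
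\begin{equation}\label{eq:eps}
\epsilon^2n\leq(2^d+1)/C_1^2.
\end{equation}
Let $\chi_l(v):=\max\{0,1-3\dist(v,B_l)\}$. By Lemma \ref{lem:path}(a), at most three of these functions are positive at any point. Draw independent uniform signs $s_1,\dots,s_N$ and independent uniform vectors $\zeta_t\in\{-1,1\}^d$. For $t$ in phase $k$, set
\[
\mu_t(v):=\epsilon\Big(W_k(v)+\frac{e_2}6\sum_{l\leq k}s_l\chi_l(v)\Big),\qquad z_t:=\mu_t(\theta_t)+\tfrac12\zeta_t\one\{\theta_t\notin\partial\Omega\}.
\]
Then $\|\mu_t\|_2\leq3\epsilon/2$. If $C_1$ is large, Assumption \ref{ass} holds on $\X$ with $L=1$ for every choice of signs. Let $\mathcal E:=\E\sum_v\|Z_{[T]}(v)\|_2$, where the expectation includes the signs. It suffices to prove that $\mathcal E\geq c\epsilon T$, since some fixed choice of signs then gives the theorem.

\emph{Three kinds of steps.} If $v$ lies in one of the cubes $B_l$, let $k(v)$ be the least such $l$. Otherwise let $k(v)$ be the least $l$ with $\chi_l(v)>0$, or $-\infty$ if there is none. A step $t$ in phase $k$ is \emph{early} if $k<k(\theta_t)-2$, \emph{late} if $k>k(\theta_t)+2$, and \emph{active} otherwise. Let $T_{\rm e}$, $T_{\rm l}$ and $T_{\rm a}$ be the expected numbers of steps of each kind.

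By Lemma \ref{lem:path}(a) and (c), we have $\mu_t(\theta_t)=a(\theta_t)$ on late steps and $\mu_t(\theta_t)=b(\theta_t)$ on early steps, where
\[
a(v):=\epsilon\Big(W(v)+\frac{e_2}6\sum_{l\leq N}s_l\chi_l(v)\Big),\qquad
b(v):=\begin{cases}\epsilon e_1,&v\in\bigcup_lB_l,\\ \epsilon W(v),&\text{otherwise.}\end{cases}
\]
Note that $\epsilon/2\leq\|a\|_2\leq3\epsilon/2$ and $\|b\|_2=\epsilon$. Let $\hat a$ and $\hat b$ be the corresponding unit vectors. The noise $\zeta_t$ remains centered when we condition on all the signs. Hence, for any field $u$ that is determined by the signs and satisfies $\|u\|_2\leq1$,
\begin{equation}\label{eq:test}
\mathcal E\geq\E\sum_{t=1}^T\langle u(\theta_t),\mu_t(\theta_t)\rangle.
\end{equation}

\emph{Late steps.} Taking $u=\hat a$ in (\ref{eq:test}) gives
\begin{equation}\label{eq:late}
\mathcal E\geq\tfrac12\epsilon T_{\rm l}-\tfrac32\epsilon(T_{\rm e}+T_{\rm a}).
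\end{equation}

\emph{Early steps.} Take $u=(\hat a+\hat b)/2$. A late step makes a nonnegative contribution to (\ref{eq:test}). An early step contributes $\epsilon(1+\langle\hat a,\hat b\rangle)/2$, evaluated at $\theta_t$.

If $\theta_t$ lies in no $B_l$, then $\|a-b\|_2\leq\epsilon/2$ there, and the contribution is at least $\epsilon/2$. Otherwise $\chi_l(\theta_t)=1$ for $l=k(\theta_t)$, and phase $l$ has not yet begun. Given $\theta_t$ and the other signs, $s_l$ is then still uniform. With conditional probability at least $1/2$, we therefore have $|\langle a,e_2\rangle|\geq\epsilon/6$. In that case $|\langle\hat a,e_2\rangle|\geq1/9$, and
\[
1+\langle\hat a,e_1\rangle\geq\tfrac12\big(1-\langle\hat a,e_1\rangle^2\big)\geq\tfrac1{162}.
\]
We conclude that
\begin{equation}\label{eq:early}
\mathcal E\geq\tfrac1{648}\epsilon T_{\rm e}-\tfrac32\epsilon T_{\rm a}.
\end{equation}

\emph{Active steps.} Since $d\geq2$, we can choose a measurable unit field $u$ with $u(v)\perp a(v)$ for all $v$. For $1\leq k\leq N$, let
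\[
S_k:=\sum_{t:\,k(\theta_t)=k}\langle u(\theta_t),z_t\rangle,
\]
so that $\mathcal E\geq\sum_k\E|S_k|$. We work with the filtration that includes all the signs from the start. The active steps in $S_k$ fall in a fixed window of at most $5n$ steps. Let $\nu_k$ be their number, and let $M_k$ be the sum of $\langle u(\theta_t),\zeta_t\rangle/2$ over them. Let $H_k$ be the part of $S_k$ that precedes the window.

The terms of $S_k$ that follow the window are martingale differences, because $u\perp a$. By Jensen's inequality we may drop them, which gives
\[
\E|S_k|\geq\E|H_k+M_k|-\tfrac32\epsilon\,\E\nu_k.
\]
Jensen's inequality also gives $\E|H_k|\leq\E|H_k+M_k|$, and so $\E|H_k+M_k|\geq\frac12\E|M_k|$.

Now $\E M_k^2=\E\nu_k/4$, and the quadratic variation $[M_k]$ is at most $5nd/4$. Burkholder's inequality $\E M_k^4\leq C\,\E([M_k]^2)$ thus gives $\E M_k^4\leq C'nd\,\E M_k^2$. By H\"older's inequality,
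\[
\E|M_k|\geq\frac{(\E M_k^2)^{3/2}}{(\E M_k^4)^{1/2}}\geq\frac{c_1\,\E\nu_k}{\sqrt n},
\]
where $c_1>0$ depends only on $d$ (the bound is trivial if $\E\nu_k=0$). By (\ref{eq:eps}), we can choose $C_1$ so large that $c_1/\sqrt n\geq5\epsilon$. Summing over $k$ then gives
\begin{equation}\label{eq:active}
\mathcal E\geq\epsilon T_{\rm a}.
\end{equation}

Inequalities (\ref{eq:active}), (\ref{eq:early}) and (\ref{eq:late}) show in turn that $T_{\rm a}$, $T_{\rm e}$ and $T_{\rm l}$ are each at most a constant multiple of $\mathcal E/\epsilon$. Their sum is $T$, which completes the proof.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:ap}}

\begin{proof}
Let $m:=\lfloor T^{\gamma/4}\rfloor$ and $n:=\lfloor T/m\rfloor$. Split the first $mn$ steps into intervals $I_1,\dots,I_m$ of length $n$. Put $q_k:=\frac14+\frac{2k-1}{4m}$. For $t\in I_k$, let $\beta_t$ be uniform on $[q_k-\frac14,q_k+\frac14]$, so that $|\mu_t(v)|=\min\{\frac12,2|v-q_k|\}$. Let any remaining $\beta_t$ be uniform on $[0,1]$.

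Call a step $t\in I_k$ \emph{stray} if $|\theta_t-q_k|\geq1/(4m)$. On such a step $|\mu_t(\theta_t)|\geq1/(2m)$. Since $I_k$ is itself a progression,
\[
\E\sum_{t\in I_k}|\mu_t(\theta_t)|=\E\sum_{t\in I_k}\sign(q_k-\theta_t)\,z_t\leq n\,\E[\Cal(I_k)]\leq An^{1-\gamma}.
\]
The expected total number of stray steps is therefore at most $2m^2An^{1-\gamma}$.

The first $mn$ steps also split into $n$ progressions, each containing one step from every $I_k$. One of them, say $S$, contains at most $2m^2An^{-\gamma}$ stray steps in expectation. If this quantity exceeds $1/2$, then $A>n^\gamma/(4m^2)\geq T^{\gamma/4}/8$.

Otherwise, with probability at least $1/2$, no step of $S$ is stray. The $m$ outputs on $S$ are then distinct, and $\Cal(S)=1/2$ because $|z_t|=1/2$. Hence $A\geq m^\gamma/4\geq T^{\gamma^2/4}/8$.
\end{proof}

\end{document}
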